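# The Minimax Time of Asynchronous Byzantine Learning with Smooth Losses When the Attacker Also Controls Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous Byzantine learning (ABL), an omniscient attacker reads the gradients of loyal workers before choosing its own. Such an attacker may also hold back the loyal gradients that it dislikes, which existing analyses of ABL do not cover. We determine, up to logarithmic factors, the minimax time for finding a stationary point of a non-convex loss against an attacker that does both. The answer depends on the moment $p\in[1,\infty]$ in which the individual losses are smooth: the largest delay $\tau$ multiplies the number of steps through $\tau^{1/p}$. If every loss is smooth, both attacks have only an additive cost. For every $p>2$ and small $\varepsilon$, $m$ workers attain the attack-free time $\Theta(L\Delta\sigma/(m\varepsilon^3))$, even if a quarter of them are Byzantine or heavily delayed at every moment. Under mean-square smoothness ($p=2$), timing alone can remove the whole parallel speedup. The upper bound is attained by a polynomial-time method, tree-buffered SGD (TBSGD), which stores no instances on the server. The lower bound holds for all randomized algorithms.

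**Keywords:** asynchronous Byzantine learning, omniscient attack, buffer, variance reduction, minimax complexity

## 1 Introduction

Byzantine learning (BL) is distributed learning in which some workers may send arbitrary messages. In synchronous non-convex BL, history information gives convergence without an error floor (Allen-Zhu et al., 2021; Karimireddy et al., 2021; Gorbunov et al., 2023). With $m$ workers and a Byzantine fraction $\delta$, local momentum needs $O((1/m+\delta)L\Delta\sigma^2/\varepsilon^4)$ gradients per worker for small $\varepsilon$. Shi et al. (2025) prove this optimal among methods that see the workers only through a robust aggregator.

For asynchronous BL (ABL), Kardam (Damaskinos et al., 2018) filters suspicious gradients, and Zeno++ (Xie et al., 2020) scores them on instances kept by the server. Yang and Li (2023) introduced buffered asynchronous SGD (BASGD) and its momentum variant BASGDm, which need no such instances. Their analysis charges heavily delayed workers and Byzantine workers to one budget $r$. Their bounds contain a non-vanishing term, and they ask whether the dependence on the delay is tight. Dahan and Levy (2024) obtain a vanishing error for convex losses when delays are independent of the instances. Otsuka et al. (2026) handle Byzantine workers that flood the server, again with a non-vanishing term.

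A main purpose of BASGDm is to withstand *omniscient* attacks. The attacks tested against it come from synchronous BL, and the delays in those tests are drawn independently of the data. In an asynchronous system, however, the attacker can also decide which workers are heavily delayed after seeing their gradients. This biases the received gradients even if all of them are correct.

Data-dependent delays have been studied without Byzantine workers, under bounded stochastic gradients (Mishchenko et al., 2022; Dahan et al., 2026). The non-convex bounds there have order $\varepsilon^{-4}$. The closest result to ours is the convex one of Dahan et al. (2026): if every loss is smooth, variance reduction moves the effect of such delays to a lower-order term. The proofs of the two sharper theorems of Yang and Li also use smoothness of every loss.

We ask how much time an omniscient attacker can cost the best algorithm when the losses are smooth. Let at most $b$ workers be Byzantine, and at most $r\le m/4$ be Byzantine or heavily delayed at any moment. Let loyal delays be at most $\tau\in[1,\infty]$. With the constants $L,\Delta,\sigma,p$ of Section 4, put

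$$K=\frac{L\Delta}{\varepsilon^2},\qquad S=\frac{\sigma^2}{\varepsilon^2},\qquad \delta=\frac rm,\qquad h=\min\{\tau,\delta S\},$$

$$\Phi=K\Big(1+\frac{S^{1/p}}m+\delta^{1-1/p}h^{1/p}\Big)+h+\frac{(1+b)S}{m}.\tag{1}$$

Our contributions are the following.

- We propose tree-buffered SGD (TBSGD). It finds an $\varepsilon$-stationary point in time $O(K\sqrt S/m)+\tilde O(\Phi)$, with no error floor, no bound on the gradients and no dependence on the dimension.
- We prove that every randomized algorithm needs time $\Omega(K\sqrt S/m+\Phi)$.
- We identify $p=2$ as an exact threshold. With unbounded delays and small $\varepsilon$, linear speedup survives a constant faulty fraction if and only if $p>2$.

Several ingredients come from earlier work. Gradient differences are from SPIDER (Fang et al., 2018), and their arrangement in a tree is from private optimization (Asi et al., 2021; Arora et al., 2023). Our aggregation function adapts the online filter of Kane et al. (2024), including its dyadic analysis, to buffers whose sizes are chosen by the attacker. The hard function follows the chain method of Carmon et al. (2020) and Arjevani et al. (2023), which Tyurin and Richtárik (2023) applied to wall-clock time. A scheduler that hides random outcomes is classical in randomized consensus (Aspnes, 1998).

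## 2 Preliminary

### 2.1 Distributed Learning Framework

A server and $m$ workers minimize $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$ over $\mathbb R^d$, starting from $w^0=0$. The server has no instances.

A *job* is a pair of points $(w,w')$. A loyal worker that is given a job draws a fresh instance $z\sim\mathcal D$ and replies with $\nabla f(w;z)$ and $\nabla f(w';z)$. This is the usual oracle for variance reduction. A worker holds one job at a time, and jobs cannot be cancelled. The server may give a job to any idle worker at any moment.

An *algorithm* is any randomized rule for issuing jobs and choosing an output. It may use a clock, the problem parameters, and the contents, senders and arrival times of all replies. The server can therefore simulate local momentum.

### 2.2 Byzantine Workers and Heavily Delayed Workers

Time is continuous, and a job normally takes at most one unit. A loyal worker is *heavily delayed* while it holds a job issued more than one unit earlier.

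**Definition 1 (Omniscient attacker).** Let $0\le b\le r\le m/4$ and $\tau\in[1,\infty]$. The attacker fixes, possibly at random, a set $\mathcal B$ of at most $b$ Byzantine workers. The others form the loyal set $\mathcal H$. It knows the problem and the whole past, including the instances of unanswered jobs, but not future random draws. It chooses the contents and times of Byzantine replies. It also chooses the time of every loyal reply, subject to two conditions:

(a) each loyal job lasts at most $\tau$;

(b) at every moment, at most $r$ workers are Byzantine or heavily delayed.

The set of heavily delayed workers may change arbitrarily often. Unlike Yang and Li, we measure delay in time rather than iterations, keep $\mathcal B$ fixed, and give all loyal workers the same distribution.

**Definition 2 (Minimax time).** $\mathcal T^*$ is the infimum of the times by which some algorithm outputs $\hat w$ with $\Pr(\|\nabla F(\hat w)\|\le\varepsilon)\ge3/4$, for every dimension, every problem satisfying Assumptions 1–3 below, and every attacker.

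## 3 Tree-Buffered SGD

TBSGD has three components: buffers, an aggregation function and a tree of gradient differences.

### 3.1 Buffer

A *task* consists of a job and a vector $X(z)$, computed from the reply, whose mean is to be estimated. A *stream* is a sequence of $T'$ tasks with common parameters $n,M,V$. Each task may be chosen using the whole past. Given that past, the vector of task $k$ has mean $\mu_k$ and satisfies

$$\|X\|\le M,\qquad \mathbb E\|X-\mu_k\|^2\le V.$$

Let $N=mn$. Suppose that task $k$ starts at time $t_0$. During $[t_0,t_0+n+1]$, the server gives the job to every worker that is idle and has received it fewer than $n$ times. Buffer $i$ stores the sum $s_{ik}$ and the number $n_{ik}$ of the vectors obtained from worker $i$. Replies to earlier tasks are discarded.

A stream uses one of two closing rules.

- A *patient* task closes at $t_0+n+2+\tau$. We then put $r'=0$.
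- An *impatient* task closes at $t_0+n+3$. We then put $r'=r$.

The buffers keep sums rather than averages. A sum of centered vectors remains a martingale when the attacker decides where it stops.

### 3.2 Aggregation Function

Given $u\ge1$, let $\nu=nV+4r'M^2$. Let $\ell\in\{1,2,4,\dots\}$ be the least power of two with $\ell\nu\ge24NVu^3$, and put $\Lambda=6\ell\nu$. The stream is cut into *epochs* of $\ell$ tasks, the last of which may be shorter.

Each stream keeps weights $a\in[0,1]^m$, which start at one and are never reset. Let $E$ be the set of closed tasks in the current epoch, and define

$$G_k(a)=\frac{\sum_i a_is_{ik}}{\sum_i a_in_{ik}},\qquad R_i(a)=\big(s_{ik}-n_{ik}G_k(a)\big)_{k\in E}\in\mathbb R^{|E|d},$$

with $0/0=0$. When task $k$ closes, the server does the following.

1. Compute the largest eigenvalue $\lambda$ of $\sum_i a_iR_i(a)R_i(a)^\top$ and a unit eigenvector $v$.
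2. If $\lambda\le625\Lambda$, return $G_k(a)$. We say that $a$ *passes* on $E$.
3. Otherwise put $\psi_i=\langle R_i(a),v\rangle^2$, replace each $a_i$ by $a_i(1-\psi_i/\max_{j:a_j>0}\psi_j)$, and go to step 1.

Step 3 sets a positive weight to zero, so it runs at most $m$ times per stream.

### 3.3 Tree of Differences

Fix an integer $J\ge0$. The *level* of iteration $t$ is the largest $j\le J$ such that $2^j$ divides $t$. Each level has its own stream. Let $\mathrm{clip}_M$ denote projection onto the ball of radius $M$ about the origin.

> **Algorithm 1: TBSGD**
>
> **Server.** For $t=0,\dots,T-1$, with $j$ the level of $t$:
>
> 1. If $j<J$, run a task with $X=\mathrm{clip}_{M_j}\big(\nabla f(w^t;z)-\nabla f(w^{t-2^j};z)\big)$. Let $G^t$ be $G^{t-2^j}$ plus its result.
> 2. If $j=J$, for one time unit give each worker at most one job at $w^t$, as soon as it is idle. Wait two more units, and let $c^t$ be the coordinate-wise median of the replies. Run a task with $X=\mathrm{clip}_{M_J}\big(\nabla f(w^t;z)-c^t\big)$. Let $G^t$ be $c^t$ plus its result.
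> 3. Set $w^{t+1}=w^t-\eta G^t/\|G^t\|$.
>
> Output a uniformly random point among $w^0,\dots,w^{T-1}$.
>
> **Worker.** On receiving a job, draw an instance and return the two gradients.

## 4 Convergence

This section states three theorems. The first concerns one stream, the second concerns TBSGD, and the third concerns all algorithms. Proofs are in Appendix A. Throughout, $C$ and the constants in $O,\Omega,\Theta$ are absolute, and in particular independent of $p$.

**Assumption 1 (Lower bound).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Bounded variance).** For all $w$, $\mathbb E\nabla f(w;z)=\nabla F(w)$ and $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 3 (Smoothness in the $p$-th moment).** For all $w,w'$,
$$\big(\mathbb E\|\nabla f(w;z)-\nabla f(w';z)\|^p\big)^{1/p}\le L\|w-w'\|.$$

Here $p\in[1,\infty]$, and $q$ denotes the conjugate exponent, $1/p+1/q=1$. The case $p=2$ is mean-square smoothness. The case $p=\infty$ holds when every $f(\cdot;z)$ is $L$-smooth. In all cases $F$ is $L$-smooth.

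**Lemma 1.** If $n\ge10$, every task satisfies $\sum_{i\in\mathcal H}n_{ik}\ge0.7N$. At most $r'$ of its loyal jobs are unanswered when it closes.

**Lemma 2.** Suppose $M^2\le NV$, and put $Y_{ik}=s_{ik}-n_{ik}\mu_k$. With probability at least $1-T'(m+2)e^{-u}$, the following event $\mathcal E$ holds: in every epoch, the matrix with rows $Y_i=(Y_{ik})_k$, $i\in\mathcal H$, has squared operator norm at most $\Lambda$.

**Theorem 1.** Suppose $n\ge10$, $M^2\le NV$ and $u\ge\ln(30m)$. The results $\hat\mu_k$ of a stream satisfy

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1{T'}\sum_{k}\|\hat\mu_k-\mu_k\|^2\Big]\le C\Big(\frac VN+\frac{r'^2M^2}{N^2}+\frac{bVu^5}{NT'}\Big).$$

The first term is the sampling error. The second comes from timing and is paid in every task. The third comes from false replies and is shared by the whole stream.

We now set the parameters of TBSGD. For a small absolute constant $c\le1/40$, let

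$$\eta=\frac{\varepsilon}{40L},\quad T=\lceil1600K\rceil,\quad u=\ln(30mT),\quad \varepsilon_*=\frac{c\varepsilon}u,\quad D_j=2^jL\eta,\quad \alpha_j=\frac{D_j}{\varepsilon_*}.$$

Let $J\ge0$ be the least integer with $\alpha_J\ge S^{1/q}$. In particular, $J=0$ when $p=1$. Put

$$\theta_j=\min\{D_j/\sigma,\ \sigma/D_j\},\qquad\varepsilon_j=c\varepsilon\theta_j^{1/4},$$

$$(M_j,U_j)=\begin{cases}\big(\varepsilon_*\alpha_j^{\,q},\ 4\min\{D_j,\sigma\}^2\big),&j<J,\\ \big(\sigma^2/\varepsilon_*,\ 0\big),&j=J,\end{cases}\qquad V_j=U_j+\varepsilon_*M_j.$$

Level $j$ is patient if and only if $\tau\le\delta M_j/\varepsilon_*$. If it contains $T_j\ge1$ iterations, its stream uses

$$n_j=10+\Big\lceil\frac1m\Big(\frac{U_j}{\varepsilon_j^2}+\frac{(1+r'_j)M_j}{\varepsilon_*}+\frac{bV_ju^5}{T_j\varepsilon_*^2}\Big)\Big\rceil.\tag{2}$$

**Theorem 2.** Let $K\ge1$. Against every attacker, TBSGD outputs a point with $\|\nabla F(\hat w)\|\le\varepsilon$ with probability at least $0.8$. Its running time is at most
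$$C\Big(\frac{K\sqrt S}m+u^8\,\Phi\Big).$$

**Theorem 3.** There is an absolute constant $C_0$ such that, whenever $K\ge C_0$,
$$\mathcal T^*=\Omega\Big(\frac{K\sqrt S}m+\Phi\Big).$$
Only the term $bS/m$ requires Byzantine workers.

For $p=2$, the attack-free term $K\sqrt S/m$ corresponds to the bound of Arjevani et al. (2023). We include a proof for all $p$. Substituting into (1) gives the following.

**Corollary 1.** Let $K\ge C_0$.

(a) If $p=\infty$, then
$$\mathcal T^*=\tilde\Theta\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma}{m\varepsilon^3}+\frac{(1+b)\sigma^2}{m\varepsilon^2}+\min\Big\{\tau,\frac{r\sigma^2}{m\varepsilon^2}\Big\}\Big).$$

(b) Let $\tau=\infty$, fix the other parameters, and let $\varepsilon$ be sufficiently small. Then
$$\mathcal T^*=\Theta\Big(\frac{L\Delta\sigma}{m\varepsilon^3}\Big)\ \text{ if }p>2,\qquad \mathcal T^*=\tilde\Theta\Big(\frac{1+r}m\cdot\frac{L\Delta\sigma^{2/p}}{\varepsilon^{2+2/p}}\Big)\ \text{ if }p\le2.$$

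The exponent $1/p$ has a simple explanation. The attacker can hide a set of instances of probability $\pi$ for a time of order $\min\{\tau,\delta/\pi\}$. By Hölder's inequality, the contribution of this set to $\nabla F$ is $L\pi^{1-1/p}$-Lipschitz. It therefore needs a new estimate only about $K\pi^{1-1/p}$ times. Sets with $\pi\ll1/S$ are negligible by Assumption 2. Maximizing the product over $\pi$ gives the delay term of (1).

These theorems answer the wall-clock form of the question of Yang and Li for omniscient attackers. When $\tau\le\delta S$, delay costs $K\tau$ for $p=1$, $K\sqrt{\delta\tau}+\tau$ for $p=2$, and only an additive $\tau$ for $p=\infty$. There is no conflict with the lower bound of Shi et al. (2025), since TBSGD keeps weights for individual workers and is outside their class.

## 5 Conclusion

We have determined the minimax time of non-convex ABL against an attacker that both falsifies and delays gradients. The bounds match up to a constant for $p>2$ and small $\varepsilon$, and up to logarithms in general. The cost of timing is set by how quickly the gradients of rare instances can change.

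We have not optimized the logarithms or the condition $r\le m/4$. TBSGD also needs the problem parameters and more server memory than BASGD. Heterogeneous data and a changing Byzantine set are not covered.

## Appendix A. Proof Details

Write $b_0=|\mathcal B|$. We use two published inequalities for martingale differences $d_j$, where $\mathbb E_{j-1}$ is conditional expectation given the past.

**(P)** (Pinelis, 1994, Theorem 3.4, in Bernstein form.) Suppose that the $d_j$ lie in a Hilbert space, $\|d_j\|\le a$, and $\sum_j\mathbb E_{j-1}\|d_j\|^2\le v$. Then $\Pr(\|\sum_jd_j\|\ge t)\le2\exp(-t^2/(2v+2at/3))$.

**(T)** (Tropp, 2011, Theorem 1.2.) Suppose that the $d_j$ are symmetric matrices of order at most $m$, $\lambda_{\max}(d_j)\le a$, and $\|\sum_j\mathbb E_{j-1}d_j^2\|\le v$. Then $\Pr(\lambda_{\max}(\sum_jd_j)\ge t)\le m\exp(-t^2/(2v+2at/3))$.

### A.1 Proof of Lemma 1

Let $\omega_i$ be the time for which loyal worker $i$ is heavily delayed during $[t_0,t_0+n+1]$. Then $\sum_i\omega_i\le(r-b_0)(n+1)$.

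A worker that receives fewer than $n$ jobs is busy throughout this window, with these jobs and at most one older job. Each job accounts for at most one unit of time without heavy delay. Hence worker $i$ receives at least $n-\omega_i$ jobs.

A patient task has no unanswered loyal job when it closes. In an impatient task, every such job belongs to a heavily delayed worker, so there are at most $r-b_0$. Therefore
$$\sum_{i\in\mathcal H}n_{ik}\ge(m-b_0)n-(r-b_0)(n+2)\ge N-r(n+2)\ge0.7N.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

List the loyal jobs of task $k$ in order of issue, including unanswered ones. Let job $j$ go to worker $i_j$, and put $\zeta_j=X(z_j)-\mu_k$. Pad the list with zeros to length $N$. Whether job $j$ exists, and who receives it, is decided before $z_j$ is drawn. Thus, with $\mathbf e_i$ the standard basis of $\mathbb R^{\mathcal H}$,
$$\Xi_k=\sum_j\mathbf e_{i_j}\zeta_j^\top$$
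is a sum of martingale differences. Cross terms have mean zero, and each worker receives at most $n$ jobs. Given the past of task $k$, it follows that $\mathbb E_{k-1}\Xi_k\Xi_k^\top\preceq nVI\preceq\nu I$.

Let $\Gamma=8NVu^2$. Apply (P) in the Frobenius norm with $a=2M$ and $v=NV$. Since $M^2\le NV$, we get $\Pr(\|\Xi_k\|_F^2>\Gamma)\le2e^{-u}$.

Put $P_k=\Xi_k\Xi_k^\top\mathbf 1\{\|\Xi_k\|_F^2\le\Gamma\}$. Then $0\preceq P_k\preceq\Gamma I$, $\mathbb E_{k-1}P_k\preceq\nu I$ and $\mathbb E_{k-1}P_k^2\preceq\Gamma\nu I$. Applying (T) to $P_k-\mathbb E_{k-1}P_k$ over one epoch gives
$$\Pr\Big(\lambda_{\max}\Big(\sum_kP_k\Big)\ge2\ell\nu\Big)\le m\exp\Big(-\frac{3\ell\nu}{8\Gamma}\Big)\le me^{-u}.$$

By Lemma 1, the matrix with rows $Y_{ik}$ differs from $\Xi_k$ in at most $r'$ rows, each by a vector of norm at most $2M$. Over an epoch, these differences have squared Frobenius norm at most $4r'M^2\ell\le\ell\nu$. Outside the exceptional events, the squared operator norm in question is therefore at most $(\sqrt2+1)^2\ell\nu\le\Lambda$. A union bound completes the proof. $\blacksquare$

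The same decomposition gives
$$\mathbb E\Big\|\sum_{i\in\mathcal H}Y_{ik}\Big\|^2\le2NV+8r'^2M^2.\tag{3}$$

### A.3 Proof of Theorem 1

We work on $\mathcal E$. Its operator norm bound also holds for every initial part of an epoch.

**Step 1: the weights.** We show by induction that
$$\sum_{i\in\mathcal H}(1-a_i)\le\sum_{i\in\mathcal B}(1-a_i).\tag{4}$$

Assume (4). Put $A=\sum_{\mathcal B}a_i$ and $W_k=\sum_{\mathcal H}a_in_{ik}$. By Lemma 1 and $A\le b_0\le m/4$,
$$W_k\ge W:=0.7N-n(b_0-A)\ge0.45N,\qquad \frac{nA}W\le\frac{nb_0}{0.7N}\le0.36.\tag{5}$$

Let $e_k=G_k(a)-\mu_k$. For loyal $i$, block $k$ of $R_i$ is $R_{ik}=Y_{ik}-n_{ik}e_k$. Since $\sum_ia_iR_{ik}=0$,
$$W_ke_k=\sum_{\mathcal H}a_iY_{ik}+\sum_{\mathcal B}a_iR_{ik}.$$
The event $\mathcal E$ and the Cauchy–Schwarz inequality give
$$\Big(\sum_{k\in E}W_k^2\|e_k\|^2\Big)^{1/2}\le\sqrt{m\Lambda}+\sqrt{A\lambda}.$$
Using $n_{ik}\le n$ and (5), we obtain
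$$\begin{aligned}\Big(\sum_{\mathcal H}a_i\psi_i\Big)^{1/2}&\le\sqrt\Lambda+\Big(n\sum_{k\in E}W_k\|e_k\|^2\Big)^{1/2}\\&\le\sqrt\Lambda+\sqrt{n/W}\,\big(\sqrt{m\Lambda}+\sqrt{A\lambda}\big)\le2.5\sqrt\Lambda+0.6\sqrt\lambda.\end{aligned}$$

If $\lambda>625\Lambda$, this is at most $0.7\sqrt\lambda$. As $\sum_ia_i\psi_i=\lambda$, less than half of the removed weight is loyal. This proves (4). In particular, the total weight removed during the stream is at most $2b$.

**Step 2: changing the weights.** Suppose that $a$ passes on $E$, that $0\le a'\le a$, and that $\sum_ia'_in_{ik}\ge0.45N$ for $k\in E$. Then
$$G_k(a')-G_k(a)=-\frac{\sum_i(a_i-a_i')R_{ik}(a)}{\sum_ia_i'n_{ik}}.$$
Since $0\le a_i-a'_i\le a_i$, Cauchy–Schwarz gives
$$\sum_{k\in E}\|G_k(a')-G_k(a)\|^2\le\frac{C\Lambda}{N^2}\|a-a'\|_1.\tag{6}$$

**Step 3: one epoch.** Number its tasks $1,\dots,\ell'$, where $\ell'\le\ell$. Let $a^k$ be the weights that produce $\hat\mu_k$, and put $a^k=a^{\ell'}$ for $\ell'<k\le\ell$. Let $\beta$ be the weight removed in the epoch.

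For $0\le i\le\log_2\ell$, put $k_i=2^i\lceil k/2^i\rceil$. This sequence runs from $k$ to $\ell$. Fix $i<\log_2\ell$ and group the tasks by $k_i$. Within a group, $k_{i+1}$ is constant and equals $k_i$ or $k_i+2^i$. If $k_i\ge\ell'$, then $a^{k_i}=a^{k_{i+1}}$. Otherwise $a^{k_i}$ passes on a set containing the group, and (6) applies. The intervals $(k_i,k_{i+1}]$ of different groups are disjoint, so
$$\sum_k\|G_k(a^{k_i})-G_k(a^{k_{i+1}})\|^2\le C\Lambda\beta/N^2.$$
The triangle inequality over $i$ yields
$$\sum_k\|\hat\mu_k-G_k(a^\ell)\|^2\le C\Lambda\beta(\log_2\ell)^2/N^2.$$

Let $\bar a$ be $a^\ell$ with its Byzantine entries set to zero. By (5) and (6),
$$\sum_k\|G_k(a^\ell)-G_k(\bar a)\|^2\le C\Lambda b/N^2.$$
Finally, $G_k(\bar a)-\mu_k=\sum_{\mathcal H}\bar a_iY_{ik}/\sum_{\mathcal H}\bar a_in_{ik}$, and $\sum_{\mathcal H}(1-\bar a_i)^2\le b$ by (4). Hence
$$\sum_k\|G_k(\bar a)-\mu_k\|^2\le\frac C{N^2}\Big(\sum_k\Big\|\sum_{\mathcal H}Y_{ik}\Big\|^2+b\Lambda\Big).$$

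**Step 4: all epochs.** The values $\beta$ sum to at most $2b$. With (3), this gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_k\|\hat\mu_k-\mu_k\|^2\Big]\le\frac C{N^2}\Big(T'(NV+r'^2M^2)+b\Lambda\big(\lceil T'/\ell\rceil+(\log_2\ell)^2\big)\Big).$$

If $\ell=1$, the last product is $6b\nu T'$. If $\ell>1$, minimality gives $\ell\nu<48NVu^3$. Then $\ell<48mu^3$ and $\log_2\ell=O(u)$, so the product is at most $6b\nu T'+CbNVu^5$. In both cases we conclude using $b\nu\le NV+4r'^2M^2$, which holds because $r'\in\{0,r\}$ and $b\le r$. $\blacksquare$

### A.4 Proof of Theorem 2

**Step 1: levels $j<J$.** Let $Z=\nabla f(w^t;z)-\nabla f(w^{t-2^j};z)$. Assumption 3 gives $(\mathbb E\|Z\|^p)^{1/p}\le D_j$. For $p=\infty$, nothing is clipped. For $1<p<\infty$, clipping changes the mean by at most
$$\mathbb E(\|Z\|-M_j)_+\le D_j^p/M_j^{p-1}=\varepsilon_*.$$

Clipping is 1-Lipschitz, so it does not increase variance. For $p\ge2$, the variance of $X$ is thus at most $\min\{D_j^2,4\sigma^2\}\le U_j$. For $p<2$, it is at most $M_j^{2-p}D_j^p=\varepsilon_*M_j$. In both cases it is at most $V_j$.

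**Step 2: level $J$.** Let the collection for the median start at $t_0$. A loyal worker that is heavily delayed neither at $t_0+1$ nor at $t_0+3$ replies in time. There are thus at least $m-b_0-2(r-b_0)\ge m/2+b_0$ loyal replies, and at most $b_0$ others.

A median minimizes the sum of absolute deviations. Comparing it with the true coordinate shows that each coordinate of $c^t$ has error at most $4/m$ times the sum of the loyal errors in that coordinate. Hence
$$\|c^t-\nabla F(w^t)\|\le\frac4m\sum\|\nabla f(w^t;z)-\nabla F(w^t)\|,$$
where we extend the sum to all loyal jobs issued, answered or not. It follows that $\mathbb E\|c^t-\nabla F(w^t)\|^2\le16\sigma^2$.

Since $(x-M)_+\le x^2/(4M)$, the expected clipping bias is at most $17\sigma^2/(4M_J)\le5\varepsilon_*$. The variance of $X$ is at most $\sigma^2=V_J$.

**Step 3: accuracy.** At every level, $mn_j\ge M_j/\varepsilon_*$ and $V_j\ge\varepsilon_*M_j$, so Theorem 1 applies. Let $\mathcal E$ now be the intersection of the events of all streams. Then $\Pr(\mathcal E^c)\le T(m+2)e^{-u}\le0.1$.

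Let $\bar e_j$ be the average norm of the errors made at level $j$, including the clipping bias. By (2), Theorem 1 and Steps 1–2,
$$\mathbb E[\mathbf 1_{\mathcal E}\bar e_j]\le C(\varepsilon_j+\varepsilon_*).$$

A result obtained at iteration $t$ and level $j$ enters $G^{t'}$ only for $t\le t'<t+2^j$. Also, $T_j\min\{2^j,T\}\le2T$. Therefore
$$\frac1T\sum_t\|G^t-\nabla F(w^t)\|\le2\sum_j\bar e_j.$$
At most $2u$ levels are non-empty, and $\sum_j\theta_j^{1/4}\le13$. For small enough $c$, the expectation of the left side times $\mathbf 1_{\mathcal E}$ is thus at most $\varepsilon/32$.

Smoothness of $F$ gives the usual inequality for normalized steps, valid also when $G^t=0$:
$$F(w^{t+1})\le F(w^t)-\eta\|\nabla F(w^t)\|+2\eta\|G^t-\nabla F(w^t)\|+L\eta^2/2.$$
Summing over $t$,
$$\mathbb E[\mathbf 1_{\mathcal E}\|\nabla F(\hat w)\|]\le\frac\varepsilon{40}+\frac\varepsilon{16}+\frac\varepsilon{80}=\frac\varepsilon{10}.$$
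By Markov's inequality, the success probability is at least $0.8$.

**Step 4: time.** An iteration of level $j$ lasts at most
$$C+\frac{U_j}{m\varepsilon_j^2}+\frac{M_j}{m\varepsilon_*}+\min\Big\{\tau,\frac{\delta M_j}{\varepsilon_*}\Big\}+\frac{bV_ju^5}{mT_j\varepsilon_*^2}.$$

The first terms sum to $O(K)$. Since $V_j\le5\sigma^2$, the last terms sum to $O(u^8bS/m)$.

For $j<J$, we have $T_j\le T/2^j=T\varepsilon/(40D_j)$ and $U_j/D_j=4\sigma\theta_j$. The second terms therefore sum to
$$O\Big(\frac{K\sigma}{m\varepsilon}\sum_j\theta_j^{1/2}\Big)=O(K\sqrt S/m).$$

For $j<J$, we also have $T_j=O(Ku/\alpha_j)$ and $M_j/\varepsilon_*=\alpha_j^q\le S$. Hence
$$\alpha_j^{q-1}\le S^{1/p},\qquad\min\{\tau,\delta\alpha_j^q\}\le h^{1/p}(\delta\alpha_j^q)^{1/q}=h^{1/p}\delta^{1/q}\alpha_j.$$
The third and fourth terms of these levels thus sum to $O(u^2\Phi)$.

Finally, $T_J\le1+O(KuS^{-1/q})$ and $M_J/\varepsilon_*=O(u^2S)$. The third and fourth terms of level $J$ sum to
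$$O\big(u^2(1+KuS^{-1/q})(S/m+h)\big)=O(u^3\Phi),$$
because $h\le h^{1/p}(\delta S)^{1/q}$. $\blacksquare$

### A.5 Proof of Theorem 3

In all constructions, a job takes exactly one unit unless we say otherwise.

**Step 1: the additive terms.** If $S<9$, the terms $h$ and $(1+b)S/m$ are $O(1)$, and Step 5 covers them. Otherwise let $\pi=9/S$ and $f(w;z)=Lw^2/2-zw$ on $\mathbb R$. Under $\mathcal D_0$, let $z=0$. Under $\mathcal D_1$, let $z=3\varepsilon/\pi$ with probability $\pi$, and $z=0$ otherwise.

Both problems satisfy the assumptions, and they have no common $\varepsilon$-stationary point. If an algorithm succeeds by time $\mathcal T$, its two views must therefore have total variation distance at least $1/2$.

*False replies.* Under $\mathcal D_1$ there is no attack. Under $\mathcal D_0$, the attacker draws $\lfloor\mathcal T\rfloor$ instances of $\mathcal D_1$ for each worker. If at most $b$ workers get a nonzero instance, it corrupts those workers and replies from this table. The views can be coupled to differ with probability at most $m\pi\mathcal T/(b+1)$. Thus $\mathcal T^*\ge(1+b)S/(18m)$.

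*Delays.* Under $\mathcal D_1$, the attacker marks the jobs with $z\ne0$. Under $\mathcal D_0$, it marks each job independently with probability $\pi$. It makes the first $r$ marked jobs last $\tau$. If $\mathcal T<\tau$, the coupled views agree unless more than $r$ of the jobs issued by time $\mathcal T-1$ are marked. This has probability at most $m\pi\mathcal T/(r+1)$. Thus $\mathcal T^*\ge h/18$.

**Step 2: a chain of smooth losses.** Let $x=(x_1,\dots,x_Q)$ with $x_k\in\mathbb R^d$. Let $v_1,\dots,v_Q$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Put
$$\rho(x_k)=\frac{x_k}{\sqrt{1+\|x_k\|^2}},\qquad y_k=\langle v_k,\rho(x_k)\rangle,\qquad y_0=1.$$

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/8]$, equals $1$ on $[1/4,\infty)$, and has $\Psi'\le16$. An instance is $z=(z_1,\dots,z_Q)$, where $z_k$ has mean $v_k$. Define
$$\Theta_k=\Big(1-\sum_{j\ge k}(16y_j-1)_+^2\Big)_+^2,\qquad H(x)=\frac{\|x\|^2}{20}-\sum_{k=1}^Q\Psi(y_{k-1})(1+y_k),$$
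$$H(x;z)=H(x)-\sum_{k=1}^Q\Psi(y_{k-1})\,\Theta_k\,\langle z_k-v_k,\rho(x_k)\rangle.$$

Let $\xi=\max_k\|z_k-v_k\|$. We claim the following, with an absolute constant $C_1$.

(a) $\mathbb E_z\nabla H(x;z)=\nabla H(x)$ and $H(0)-\inf H\le2Q$.

(b) $\|\nabla H(x;z)-\nabla H(x)\|\le C_1\xi$, and $\nabla H(\cdot;z)$ is $C_1(1+\xi)$-Lipschitz.

(c) If $y_Q<1/4$, then $\|\nabla H(x)\|\ge1/10$.

(d) If $y_j\le1/16$ for all $j\ge k$, then $\nabla H(x;z)$ is unchanged when $v_k,\dots,v_Q$ and $z_{k+1},\dots,z_Q$ are replaced by zero.

Claim (a) is immediate.

For (b), the map $\rho$ has bounded first and second derivatives, uniformly in $d$. The Hessian of $H$ is thus block tridiagonal with bounded blocks. With $a=((16y_j-1)_+)_{j\ge k}$, the gradient of $\Theta_k$ in $(y_j)_{j\ge k}$ is $-64(1-\|a\|^2)_+a$, which is bounded and Lipschitz. Each summand of $H(x)-H(x;z)$ therefore has a gradient that is bounded by $C\xi$ and $C\xi$-Lipschitz. The gradient of summand $k$ vanishes unless $y_{k-1}>1/8$ and $y_j<1/8$ for all $j\ge k$. At any point this holds for at most one $k$. So at most two summands matter when two points are compared.

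For (c), let $k$ be the first index with $y_k<1/4$. Write $y=y_k$, $\rho=\rho(x_k)$ and $\gamma=\sqrt{1+\|x_k\|^2}$. Then
$$\nabla_{x_k}H=\frac{\gamma\rho}{10}-\frac\kappa\gamma(v_k-y\rho),$$
where $\kappa=1+\Psi'(y_k)(1+y_{k+1})\in[1,33]$, with $\kappa=1$ if $k=Q$. If $\gamma\le4$, then
$$-\langle\nabla_{x_k}H,v_k\rangle=\frac{\kappa(1-y^2)}\gamma-\frac{\gamma y}{10}\ge\frac1{10}.$$
Indeed, this is at least $15/64-1/10$ for $y\ge0$, and at least $(1-y^2+|y|)/10$ for $y<0$. If $\gamma>4$, then
$$\langle\nabla_{x_k}H,\rho\rangle=\frac{\gamma-1/\gamma}{10}-\frac{\kappa y}{\gamma^3}\ge\frac38-\frac{33}{256}>\frac1{10}.$$

For (d), the summands with index above $k$ vanish near $x$. The terms $(16y_j-1)_+^2$ with $j\ge k$ vanish at $x$ together with their gradients. The two summands with index $k$ then have the combined gradient of $-\Psi(y_{k-1})(1+\langle z_k,\rho(x_k)\rangle)$. None of the replaced vectors remains.

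**Step 3: scaling.** Let $S'=S/(20C_1)^2$ and $c_1=1/(800C_1)$. Suppose that
$$\mathbb E\xi^2\le S',\qquad1+(\mathbb E\xi^p)^{1/p}\le A_0.$$
Put $\lambda_0=20C_1A_0\varepsilon/L$ and $Q=\lfloor c_1K/A_0\rfloor$, and let
$$f(w;z)=20\varepsilon\lambda_0H(w/\lambda_0;z).$$
By (a) and (b), Assumptions 1–3 hold. By (c), an output with $y_Q<1/4$ has $\|\nabla F\|\ge2\varepsilon$. The bounds below are trivial when $Q=0$.

**Step 4: the ideal run.** Each construction below defines a nondecreasing *counter* that starts at $1$. In the *ideal run*, a job issued at counter value $k\le Q$ is answered after making the replacements of (d). A query point or output chosen at counter value $k$ is a *hit* if $y_j>1/16$ for some $j\ge k$.

By (d), the real and ideal runs agree until the first hit. If the ideal run has no hit and its counter stays at most $Q$, the real algorithm fails.

At most $2m(\mathcal T+1)+1$ points are chosen by time $\mathcal T$. We will check that each event $y_j>1/16$ with $j\ge k$ has probability $O(1/d)$. For large $d$, the probability of any hit is then at most $0.1$. When the point is independent of $v_j$, this check is Chebyshev's inequality, since $y_j$ has mean zero and variance at most $1/d$. A failure probability averaged over the $v_k$ is attained for some fixed choice of them.

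**Step 5: the term $K$.** Take $z_k=v_k$ and $A_0=1$. Let the counter be $k$ during $[k-1,k)$. Replies received before time $k$ involve only $v_1,\dots,v_{k-1}$. Step 4 gives $\mathcal T^*\ge Q-1=\Omega(K)$.

**Step 6: the terms $K\delta^{1-1/p}h^{1/p}$ and $KS^{1/p}/m$.** We use each of the two choices
$$(r_0,g)=\big(r,\ \lfloor\min\{\tau,\delta S'/2\}\rfloor\big),\qquad(r_0,g)=\big(0,\ \lfloor S'/(2m)\rfloor\big).$$
If $g=0$, the corresponding term is $O(K)$. Otherwise put $\pi=(r_0+1)/(2mg)$, which lies in $[1/S',1]$.

Let $z_k=(\chi/\pi)v_k$, with one variable $\chi\sim\mathrm{Bernoulli}(\pi)$ per instance. Then $\mathbb E\xi^2\le1/\pi$, and we may take $A_0=3\pi^{-1/q}$. Call a job *rare* if $\chi=1$.

Cut time into half-open slots of length $g$. The attacker *holds* the first $r_0$ rare jobs issued in each slot: they are answered after one unit or at the end of the slot, whichever is later. This obeys Definition 1.

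Increase the counter at the end of each slot, and just after each unheld rare job is issued. An ideal reply issued at counter value $k$ involves $v_k$ only if the job is rare. In that case the counter exceeds $k$ when the reply arrives. We may therefore postpone drawing $v_k$ until the counter passes $k$. Every point is then independent of the vectors not yet drawn, as Step 4 requires.

At most $mg$ jobs are issued in a slot. The number $B$ of rare ones is dominated by $\mathrm{Bin}(mg,\pi)$, so
$$\mathbb E(B-r_0)_+\le\mathbb E\,2^{B-r_0-1}\le e^{mg\pi}2^{-(r_0+1)}\le1.$$
The counter thus grows by at most $2$ per slot in expectation. After $\lfloor Q/20\rfloor$ slots, it exceeds $Q$ with probability at most $0.1$. The algorithm then fails with probability at least $0.8$. Hence
$$\mathcal T^*\ge g\lfloor Q/20\rfloor\ge\Omega\Big(K\Big(\frac{r_0+1}m\Big)^{1-1/p}g^{1/p}\Big)-g.$$

The two choices have $g=\Theta(h)$ and $g=\Theta(S/m)$, respectively. By Steps 1 and 5, $g=O(\mathcal T^*)$. This proves both terms.

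**Step 7: the term $K\sqrt S/m$.** Let $A=\sqrt{S'}/2$ and $g=\lfloor A^2/(2^{12}m)\rfloor$. If $g=0$, the term is $O(K)$.

Otherwise, given the $v_k$, let all coordinates of $z$ be independent, with $z_{k,i}=\pm Av_{k,i}$ with probabilities $(1\pm1/A)/2$. Then $z_k$ has mean $v_k$ and $\xi\le2A$. We may take $A_0=3A$ for every $p$. There is no attack, and the counter is $k$ during the $k$-th slot of length $g$.

In the ideal run, a point chosen in slot $k$ is independent of $v_j$ for $j>k$. It depends on $v_k$ only through the at most $mg$ copies of $z_k$ used in that slot. Draw $mg$ such copies in advance and condition on them. The coordinates of $v_k$ remain independent. Let $\bar v$ be its conditional mean.

Let $P_\pm$ be the laws of the observations of one coordinate, given its sign. Then
$$\mathbb E\|\bar v\|^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2(1-A^{-2})^{mg/2}\le\frac{2mg}{A^2}\le2^{-11}.$$

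The quantity $\|\bar v\|^2$ is an average of $d$ independent variables in $[0,1]$. Thus $\Pr(\|\bar v\|>1/32)=O(1/d)$. Given the copies and the chosen point, $y_k$ has mean at most $\|\bar v\|$ and variance at most $1/d$. Hence $\Pr(y_k>1/16)=O(1/d)$.

Step 4 now gives
$$\mathcal T^*\ge(Q-1)g\ge\Omega(K\sqrt S/m)-2g.$$
Again $g=O(S/m)=O(\mathcal T^*)$. Every term of $K\sqrt S/m+\Phi$ is therefore $O(\mathcal T^*)$. $\blacksquare$

## References

- Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. ICLR, 2021.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
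- H. Asi, V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
- J. Aspnes. Lower bounds for distributed coin-flipping and randomized consensus. *Journal of the ACM*, 1998.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- T. Dahan, K. Y. Levy. Weight for robustness: a comprehensive approach towards optimal fault-tolerant asynchronous ML. NeurIPS, 2024.
- T. Dahan, R. Reshef, S. Goldstein, K. Y. Levy. Bringing order to asynchronous SGD: towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.
- G. Damaskinos, E. M. El Mhamdi, R. Guerraoui, R. Patra, M. Taziki. Asynchronous Byzantine machine learning (the case of SGD). ICML, 2018.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
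- E. Gorbunov, S. Horváth, P. Richtárik, G. Gidel. Variance reduction is an antidote to Byzantines. ICLR, 2023.
- D. M. Kane, I. Diakonikolas, H. Xiao, S. Liu. Online robust mean estimation. SODA, 2024. arXiv:2310.15932.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
- K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.
- K. Otsuka, M. Meyer, Y. Takezawa, M. Yamada, A. Koloskova. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Q. Shi, J. Peng, K. Yuan, X. Wang, Q. Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. *JMLR*, 2025.
- J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
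- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.
- C. Xie, S. Koyejo, I. Gupta. Zeno++: robust fully asynchronous SGD. ICML, 2020.
- Y.-R. Yang, W.-J. Li. Buffered asynchronous SGD for Byzantine learning. *JMLR*, 2023. arXiv:2003.00937.
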